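# How Many Grafts Does Exact Hierarchical Clustering Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Grinch algorithm of Monath et al. repairs a cluster tree with rotations and grafts as data points arrive. Under model-based separation, the goal is to keep every ground-truth cluster present as a subtree. We determine how many repairs this goal requires. For $n$ points arriving in random order, the answer is $\Theta(\log n)$ grafts per point. We introduce Scion, an algorithm that is correct for every linkage function and every arrival order. It evaluates the linkage function $O(n\log^3 n)$ times per point, and in random order it makes at most $2.5\,n\log_2 n$ grafts in expectation. A matching lower bound holds even for i.i.d. data known in advance. By contrast, adversarial orders need $\Theta(n)$ grafts per point, and an algorithm limited to rotations needs $\Omega(n)$ of them per point even in random order. A sliding window of $n$ i.i.d. points can need $\Omega(n^{0.3})$ grafts at every step.

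## 1 Introduction

Hierarchical agglomerative clustering (HAC) can be run with any *linkage function*, that is, any score for a pair of point sets. This suits tasks such as entity resolution, where the score is learned. In these tasks the data keeps growing, while users and other systems depend on the current hierarchy. The number of edits made to the tree is therefore a cost in its own right.

Incremental algorithms edit the tree in two ways. Perch [6] uses rotations, which are local. Grinch [7] adds grafts, which move a subtree to any other position. Monath et al. [7] analyze Grinch under *model-based separation*, where the clusters are the components of a hidden graph, and give a recovery guarantee for every arrival order. They also count grafts experimentally, finding 2435 on 5000 points of the ALOI dataset, but they give no bound on this count.

We ask how many grafts are needed by *any* algorithm with this guarantee. One new point can force a linear number, and a linear number is enough to rebuild the whole tree. We know of no earlier bound for general linkage functions that improves on rebuilding.

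In this paper we introduce Scion, which needs only logarithmically many grafts per point when the data arrives in random order. It has two parts. The `zip` subroutine grows a subtree around the new point and moves only that subtree. The `thin` subroutine identifies the few places where `zip` must start. Both work under a condition weaker than model-based separation, which covers single linkage and cosine linkage on nonnegative vectors.

We then prove lower bounds for all algorithms. Together the results give the following costs.

| Arrivals | Edit | Edits per point |
|---|---|---|
| random order, or i.i.d. | graft | $\Theta(\log n)$ |
| adversarial order | graft | $\Theta(n)$ |
| random order | rotation | $\Omega(n)$ |
| i.i.d., window of size $n$ | graft | $\Omega(n^{0.3})$ |

In random order, grafts are thus exponentially more economical per point than rotations.

## 2 Linkage Functions and Exact Trees

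Let $\mathcal X$ be a dataset of $n$ points and let $f:2^{\mathcal X}\times 2^{\mathcal X}\to\mathbb R$ be a linkage function, not necessarily symmetric. We write $y$ for $\{y\}$ and $\lg$ for $\log_2$. A vertex set is *connected* if it induces a connected subgraph. A point outside a set is *adjacent* to the set if it has a neighbor in it.

### 2.1 Separation

**Definition 1 (Model-based separation [7]).** The function $f$ *separates* a graph $G$ on $S\subseteq\mathcal X$ if $f(A,B)>f(A,B')$ for all $A,B,B'\subseteq S$ such that $A\cup B$ is connected and $A\cup B'$ is not.

Our algorithm uses only a small part of this condition.

**Definition 2 (Admitted graph).** The function $f$ *admits* a graph $G$ on $S$ if $f(A,y)>f(A,y')$ whenever $A\subseteq S$ is nonempty and connected, $y,y'\in S\setminus A$, and $y$ is adjacent to $A$ while $y'$ is not.

Every separated graph is admitted. Both properties pass to induced subgraphs.

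**Example 1 (Cosine linkage).** Let the points be nonzero nonnegative vectors, and let $f(A,B)$ be the cosine of the angle between the sums of $A$ and $B$. Then $f$ admits the graph that joins points with overlapping supports, since $f(A,y)>0$ exactly when $y$ is adjacent to $A$.

**Example 2 (Thresholds).** Given a symmetric dissimilarity $\delta\ge0$, let $G_\lambda$ join the pairs with $\delta\le\lambda$. Single linkage admits every $G_\lambda$. The symmetric *bottleneck linkage*
$$f(A,B)=-\min\{\lambda\ge0: A\cup B\text{ is connected in }G_\lambda\}$$
separates every $G_\lambda$. (We count the empty set as connected.)

### 2.2 Cluster Trees and Edits

A *cluster tree* on $S$ is a rooted binary tree with leaf set $S$. We identify a node $D$ with the set of leaves below it, and write $\mathrm{par}(D)$ and $\mathrm{sib}(D)$ for its parent and sibling. Its *aunt* is the sibling of its parent.

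A *graft* detaches a subtree, suppresses its former parent, and makes the subtree the sibling of any remaining node. A *rotation* exchanges a node with its aunt. It is a special graft, and it replaces exactly one set in the family of nodes.

When a point arrives, an incremental algorithm attaches it as the sibling of any node, free of charge. It may then perform grafts.

**Definition 3 (Exactness).** A cluster tree on $S$ is *valid* if every component of every graph on $S$ separated by $f$ is a node. An incremental algorithm is *exact* if its tree is valid after each point has been processed.

This is the guarantee stated for Grinch in [7, Theorem 1], applied to each prefix of the stream. It covers all separated graphs because the algorithm sees only $f$, and any of them could be the ground truth.

## 3 Zipping, Anchoring and Scion

For single linkage, a new edge is handled by merging two root paths in order of merge height [3]. A general linkage function provides no heights. Definition 2 compares only scores with the same first argument. It says nothing once that argument is disconnected, and the algorithm cannot tell when this happens. We develop subroutines that tolerate both problems.

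Let $N$ be the power of two with $n\le N<2n$. Each arriving point receives a uniformly random unused *label* in $\{1,\dots,N\}$. Labels resolve all ties and all other arbitrary choices.

### 3.1 Pools

Both subroutines grow a set $A$ by choosing from a *pool* of points outside $A$. A pool is a knockout tournament on a complete binary tree with one slot per label. A match is won by the point $y$ with the larger $f(A,y)$, and an empty position always loses. The overall winner is the *leader*.

*Offering* a point fills its slot, if it is not already filled. *Removing* a point empties its slot. Either operation replays the matches above that slot, from the bottom up, using the current $A$. This takes $O(\log n)$ evaluations of $f$.

The other matches keep results obtained with earlier values of $A$, so the leader need not maximize $f(A,\cdot)$. Lemma 1 shows that it is nevertheless adjacent to $A$ whenever we need it to be.

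### 3.2 Zipping

Each non-root node $D$ stores a point $\mathrm{port}(D)\in\mathrm{sib}(D)$. The port is the evidence that $D$ belongs with its sibling.

Suppose that $x$ arrives at the tree $T$, together with a nonempty set $Y$ of old points called *anchors*. A node $D$ *defects* if it is the root or if
$$f(D,x)>f(D,\mathrm{port}(D)).$$
We cut $T$ into *pieces* of two kinds, and give each piece a *handle* inside it.

- An *entry* is a minimal node among those that defect and contain an anchor. Its handle is its point $y$ with the largest $f(x,y)$.
- A *side piece* is a maximal node $P$ disjoint from all entries. Its handle is $\mathrm{port}(\mathrm{sib}(P))$.

The pieces partition the old points. The entries are disjoint, so there are between $1$ and $|Y|$ of them. Algorithm 1 absorbs the pieces one at a time.

**Algorithm 1:** `zip`$(T,x,Y)$

```
compute the pieces and their handles in T
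A = {x}; offer the handle of every entry
while the pool is nonempty:
    y = leader; P = the piece with handle y; remove y
    make the subtree A the sibling of P, unless it already is
    port(A) = y
    if P is an entry: port(P) = x
    A = A ∪ P
    offer the handle of each side piece whose sibling
        in the old tree T has just become a subset of A
```

The first iteration attaches $x$. Later iterations are free while $A$ climbs one root path of $T$. A graft is needed only when $A$ jumps to another path.

### 3.3 Anchoring

For `zip` to be correct, $Y$ must meet every old cluster adjacent to $x$. For it to be cheap, $Y$ must be small.

**Definition 4 (Skeleton).** A *skeleton* of $U\subseteq\mathcal X$ is a connected graph $H$ on $U$ such that $G\cap H$ and $G$ have the same components for every admitted graph $G$ on $U$.

The complete graph is a skeleton. Algorithm 2 turns any skeleton into one that is a tree. It runs in the phases of Borůvka's algorithm, and each block finds its way out by a Prim-style search from a designated root.

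**Algorithm 2:** `thin`$(H)$

```
F = no edges; each point is a block and is its own root
while there are at least two blocks:
    for each block B:
        A = {root(B)}; offer its H-neighbors to an empty pool
        while the leader z lies in B:
            remove z; add z to A
            offer the H-neighbors of z outside A
        B points to the block containing the leader z
        B proposes the edge {a,z}, where a ∈ A maximizes f(z,a)
    for each weak component of the pointer graph:
        choose a block B* on its unique directed cycle
        add to F the proposals of its blocks other than B*
        merge its blocks into one block with root root(B*)
return F
```

We update a skeleton by sparsification [4]. For each pair $\{I,J\}$ of dyadic label intervals of equal length, possibly with $I=J$, we store a tree $M_{IJ}$ on the points with labels in $I\cup J$. For length one, it is the complete graph on at most two points. For greater lengths, it is `thin` applied to the union of the trees $M_{I'J'}$, where $I'$ and $J'$ range over all the halves of $I$ and $J$.

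Let $M$ be the tree for $I=J=\{1,\dots,N\}$. It depends only on the points present and their labels, and not on their arrival order.

### 3.4 Scion

The algorithm is named after the shoot that is moved in horticultural grafting. When $x$ arrives, Scion recomputes every $M_{IJ}$ whose point set contains $x$, shortest intervals first. It then calls `zip` with the neighbors of $x$ in $M$ as anchors.

**Theorem 1.** *Let $f$ be any linkage function.*

1. *In every arrival order, after each insertion, Scion's tree contains every component of every admitted graph on the points present. In particular, Scion is exact.*
2. *Each insertion uses $O(n\log^3n)$ evaluations of $f$ and fewer than $n$ grafts.*
3. *In uniformly random order, the expected total number of grafts is at most $2.5\,n\lg n$.*

Appendix A contains the proof. Part 3 covers i.i.d. data, whose order is uniform given the sample. If $n$ is unknown, we can relabel the points and rebuild the skeletons whenever their number doubles. This uses no grafts and makes the evaluation bound amortized.

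The evaluation bound is optimal up to logarithmic factors. Let $f(A,B)$ indicate whether $A\cup B$ is connected, and run an exact algorithm on the edgeless graph. A pair that is never queried as $A\cup B$ could have been the only edge, so it must be a node. At most $n/2$ pairs are nodes, so $\Omega(n^2)$ evaluations are needed in total.

## 4 Lower Bounds

All our lower bounds use bottleneck linkage, so they hold under Definition 1 with a symmetric $f$. They allow unlimited computation and advance knowledge of the stream. They also apply to maintaining the single-linkage dendrogram, since it contains every component of every $G_\lambda$.

**Theorem 2.** *There are instances on which every exact algorithm incurs the following costs.*

- **(a)** *$\Omega(n\log n)$ expected grafts on $n$ i.i.d. points. The same holds for a fixed dataset in uniformly random order.*
- **(b)** *$\Omega(n^2)$ grafts on $n$ points in a fixed order.*
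- **(c)** *$\Omega(n^2)$ expected rotations on $n$ points in uniformly random order, if rotations are the only edits allowed.*
- **(d)** *For infinitely many $t$, and a distribution depending on $t$, $\Omega(t^{0.3})$ expected grafts to insert the $t$-th i.i.d. point. This holds whichever valid tree is held on the first $t-1$ points.*

Appendix B contains the proof. Part (a) must force a costly sequence of merges with no control over the arrival order. We build small groups of points that become connected at nearly predetermined times. These timers make the clusters merge in the pattern of mergesort.

Part (d) uses one large timer, and shows that Theorem 1(3) cannot be improved to a logarithmic bound on each insertion. It also applies to a window over an i.i.d. stream that alternates between $t-1$ and $t$ points and keeps its tree valid after each change. Every insertion into that window has the distribution in (d).

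The bounds survive if the algorithm may err. Each event counted in the proofs is forced by at most four nodes. So only a constant factor is lost if the algorithm need only succeed with probability $0.9$ for each fixed stream, prefix and separated graph.

## 5 Related Work

Model-based separation and Grinch are due to Monath et al. [7], building on Perch [6]. Our invariant adds ports to their notions of completeness and strong connectivity. The batch algorithms SCC [8] and Llama [9] also have recovery guarantees on separated data. Arslan and Koditschek [1] restructure hierarchies by local moves, and DynHAC [16] maintains an approximate average-linkage hierarchy. To our knowledge, none of these works determines the number of edits that exact recovery requires.

The closest results concern single linkage, whose incremental computation goes back to Sibson [12]. Tseng, Dhulipala and Shun [14] show that one edge update can cause $\Omega(n)$ changes to the dendrogram. Theorem 2(b) is an elementary relative of that observation. Dhulipala et al. [3] build dendrograms by merging root paths. De Man, Dhulipala and Gowda [2] use this to insert an edge in time $O(c\log(1+n/c))$, where $c$ is the number of changes it causes.

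Georgiadis et al. [5] prove that $m$ path merges in a heap-ordered forest cause $O(m\log n)$ parent changes. They also give lower bounds for adversarial merge sequences. For single linkage alone, an $O(n\log n)$ random-order bound can be assembled from their result and backwards analysis [11] of the minimum spanning tree. That is the template for Theorem 1. The new steps are to merge paths without a heap order and to find a substitute for the spanning tree without edge weights. We believe that Theorem 2(a), (c) and (d) are new even for single linkage.

We use the sum-of-logarithms potential of Sleator and Tarjan [13]. Our timers are the amplifiers of Moore and Shannon [10] and Valiant [15].

## 6 Conclusion

Exact incremental clustering with a general linkage function costs $\Theta(\log n)$ grafts per point in random order. The cost becomes polynomial if the order is adversarial, if only rotations are allowed, or if old points expire.

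Our results are theoretical, and Scion stores $O(n^2)$ skeleton edges. We leave open whether linear memory suffices for the same bounds, and what the correct exponent is for sliding windows.

## A Proof of Theorem 1

**Definition 5 (Soundness).** A cluster tree with ports is *sound* for a graph $G$ on its leaves if:

1. every component of $G$ is a node; and
2. every node $D$ properly contained in a component is connected, and $\mathrm{port}(D)$ is adjacent to $D$.

We analyze each subroutine, show that insertions preserve soundness, and then count grafts.

**Lemma 1 (Pool Lemma).** *Let $f$ admit $G$. Suppose that $A$ has been connected throughout its growth, and that some pool member was adjacent to $A$ when it was last offered. Then the leader is adjacent to $A$.*

*Proof.* Call such a member *certified*. We claim that each tournament position with a certified member at or below it holds a point adjacent to $A$.

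Enlarging $A$ preserves the claim, because adjacency persists and the certified members do not change. An offer or removal affects only the path above one slot. The claim holds at that slot, and we proceed upward. If a position on the path has a certified member below it, then one of its two children holds an adjacent point. The match is replayed with a connected $A$, so by Definition 2 the winner is adjacent. ∎

**Lemma 2 (Thinning Lemma).** *If $H$ is a skeleton of $U$ with $m$ edges, then `thin` returns a tree that is a skeleton of $U$, using $O(m\log^2n)$ evaluations.*

*Proof.* Since $H$ is connected, each search eventually finds a leader outside its block. Each weak component therefore has $k\ge2$ blocks, and the $k-1$ retained proposals join them into a tree. Hence $F$ is a spanning tree after at most $\lg n$ phases. A phase makes $O(m)$ pool operations and $O(|U|)$ other evaluations. As $m\ge|U|-1$, the cost bound follows.

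Fix an admitted graph $G$ on $U$, and call the components of $G\cap F$ *parts*. We maintain the following invariant, which is vacuous at the start:

> Every part that contains no root is a component of $G$.

For a block $B$, let $Q_B$ be the part containing its root, and let $K_B$ be the component of $G$ containing its root. By the invariant, $K_B\cap B=Q_B$. Also, every edge of $G$ between blocks $B$ and $B'$ joins $Q_B$ to $Q_{B'}$. Call $B$ *open* if $K_B\not\subseteq B$. Every part other than the $Q_B$ of open blocks is a component of $G$.

Consider the search in an open block $B$. As long as $A$ is a connected subset of $Q_B$, it is a proper subset of $K_B$. Since $H$ is a skeleton, some edge of $G\cap H$ leaves $A$. Its outer end was offered when its inner end joined $A$, and has been adjacent to $A$ ever since. By Lemma 1 the leader is adjacent to $A$.

By induction, $A$ remains a connected subset of $Q_B$, and the final leader $z$ is adjacent to $A$. Applying Definition 2 to the connected set $\{z\}$ shows that the proposal $\{a,z\}$ is an edge of $G$. It joins $Q_B$ to $Q_{B'}$, where the block $B'$ of $z$ is also open.

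The pointers from an open block thus lead through open blocks to $B^*$, and all proposals on the way are retained. So a new part without a root contains no $Q_B$ with $B$ open. It therefore contains, and hence equals, a component of $G$. This proves the invariant.

The single final block is not open, so all final parts are components of $G$. ∎

**Lemma 3 (Anchor Lemma).** *The tree $M$ is a skeleton of the points present, and updating it takes $O(n\log^3n)$ evaluations. For every admitted graph $G$ on these points, each component of $G-x$ adjacent to $x$ contains a neighbor of $x$ in $M$.*

*Proof.* We show by induction on interval length that each $M_{IJ}$ is a skeleton. Any two of its points lie in a common $M_{I'J'}$, so the union passed to `thin` is connected. Suppose that the two points are adjacent in an admitted graph $G$. The restriction of $G$ to the points of $M_{I'J'}$ is admitted, so they are connected in $G\cap M_{I'J'}$. The union is therefore a skeleton, and Lemma 2 applies.

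For each length $s$, the label of $x$ is covered by $N/s$ pairs of intervals. Each of the corresponding unions has $O(s)$ edges. The cost is $O(N\log^2n)$ for each of $O(\log n)$ lengths.

Finally, a component of $G-x$ adjacent to $x$ is joined to $x$ by a path in $G\cap M$. That path can leave the component only by an edge to $x$. ∎

**Lemma 4 (Progress Lemma).** *If a node $C$ of $T$ contains an entry, then $C$ is a union of pieces. Moreover, whenever $C\not\subseteq A$ between iterations of `zip`, the pool contains the handle of a piece inside $C$.*

*Proof.* A piece that meets $C$ is nested with $C$. It cannot properly contain $C$, since it would then properly contain an entry. This gives the first claim.

For the second, take a minimal node $V\subseteq C$ that contains an entry and is not a subset of $A$. If $V$ is an entry, its handle is still in the pool. Otherwise one child of $V$ contains an entry, and by minimality that child lies in $A$. The other child $P$ does not lie in $A$, so by minimality it contains no entry. Nor does $P$ lie inside an entry, because entries are disjoint. Thus $P$ is an unabsorbed side piece whose sibling lies in $A$, and its handle is in the pool. ∎

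Taking $C$ to be the root shows that `zip` absorbs every piece. Let $P_1,\dots,P_m$ be the pieces in order of absorption. Put $A_0=\{x\}$ and $A_i=A_{i-1}\cup P_i$. The new tree consists of the old subtrees on the pieces, the leaf $A_0$, and the nodes $A_i$ with children $A_{i-1}$ and $P_i$.

Every port again lies in the sibling of its node. In particular, a side piece $P_i$ keeps a port in its old sibling, which is a subset of $A_{i-1}$.

**Lemma 5 (Zipping Lemma).** *Let $f$ admit a graph $G$ on the old points and $x$. Suppose that $T$ is sound for $G-x$, and that $Y$ meets every component of $G-x$ adjacent to $x$. Then the new tree is sound for $G$.*

*Proof.* We begin with an observation.

> $(*)$ If a node $D$ is properly contained in a component of $G-x$ and defects, then $x$ is adjacent to $D$.

Indeed, $D$ is connected and its port is adjacent to it. If $x$ were not adjacent, Definition 2 would give $f(D,\mathrm{port}(D))>f(D,x)$.

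*Components without $x$.* Let $K'$ be such a component of $G$. It is a node of $T$, and by $(*)$ it properly contains no entry. So it either lies inside an entry or is disjoint from all entries. In both cases it lies inside a piece. Hence $K'$ remains a node, and its proper descendants and their ports are unchanged.

*The component of $x$.* Write it as $K=\{x\}\cup K_1\cup\dots\cup K_r$, where the $K_j$ are the components of $G-x$ adjacent to $x$. Each $K_j$ defects, because either it is the root or its port is not adjacent to it. It also contains an anchor. So it contains an entry, and it is a union of pieces by Lemma 4.

Every piece $P\subseteq K_j$ is connected, by soundness. Its handle is adjacent to $A$ when offered, for the following reasons.

- If $P$ is an entry, then $x$ is adjacent to $P$, either because $P=K_j$ or by $(*)$. Applying Definition 2 to $\{x\}$ shows that the handle is a neighbor of $x$.
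- If $P$ is a side piece, then $P\ne K_j$, so its sibling is properly contained in $K_j$. By soundness the handle is adjacent to this sibling, which lies in $A$ at the time of the offer.

Suppose that $A_0,\dots,A_{i-1}$ are connected and $A_{i-1}\subsetneq K$. Some $K_j$ is not contained in $A_{i-1}$. By Lemmas 4 and 1, the leader is adjacent to $A_{i-1}$. Its piece $P_i$ therefore meets $K$, and so lies inside one of $K_1,\dots,K_r$. Thus $A_i$ is a connected subset of $K$. By induction, $A_\ell=K$ for some $\ell\ge0$, and $A_0,\dots,A_\ell$ are connected.

It remains to check the ports for $1\le i\le\ell$. The port of $A_{i-1}$ is the leader, which is adjacent to it. If $P_i$ is an entry, its port $x$ is adjacent to it. A side piece $P_i$, and any node strictly inside a piece $P_i$, is properly contained in some $K_j$ and keeps its old port. Such nodes satisfy Definition 5 because $T$ was sound. ∎

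Define the potential $\Phi(T)=\sum_D\lg|D|$, where $D$ ranges over the internal nodes of $T$.

**Lemma 6 (Counting Lemma).** *For any $f$, if `zip` turns $T$ into $T'$ and has $d$ entries, then it makes at most*
$$\Phi(T')-\Phi(T)+\left(d-\tfrac12\right)\lg n$$
*grafts.*

*Proof.* Parents and siblings refer to $T$. Let $V_i=P_i$ if $P_i$ is an entry, and let $V_i=\mathrm{par}(P_i)$ otherwise. Then $V_i\subseteq A_i$, so
$$g_i=\lg\frac{|A_i|}{|V_i|}\ge0.$$

After iteration $i$, the tree is $T$ with $P_1,\dots,P_{i-1}$ deleted and with $P_i$ replaced by the subtree on $A_i$. Consequently, iteration $i\ge2$ needs no graft if
$$P_{i-1}\subseteq\mathrm{sib}(P_i)\subseteq A_{i-1}. \tag{1}$$

The nodes $V_{i-1}$ and $V_i$ are nested or disjoint. Since $P_i$ is disjoint from $V_{i-1}$, we have $V_i\not\subseteq V_{i-1}$. If $V_{i-1}\subsetneq V_i$, then $P_i$ is a side piece and $V_{i-1}\subseteq\mathrm{sib}(P_i)$, so (1) holds.

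Therefore, if iteration $i$ makes a graft, then $V_{i-1}$ and $V_i$ are disjoint subsets of $A_i$. In that case $4|V_{i-1}||V_i|\le|A_i|^2$, which is equivalent to
$$2\le g_{i-1}+g_i+\lg\frac{|A_i|}{|A_{i-1}|}.$$
The right side is nonnegative for every $i\ge2$. Summing over $i$, the number of grafts is at most
$$\sum_i g_i+\tfrac12\lg n. \tag{2}$$

The internal nodes created are $A_1,\dots,A_m$. Those destroyed are the nodes that properly contain an entry. Exactly $d-1$ of them have an entry in each child. The others are the parents of the side pieces, one for each side piece. Hence
$$\Phi(T')-\Phi(T)\ \ge\ \sum_i\lg|A_i|-\sum_{i:\,P_i\text{ side}}\lg|V_i|-(d-1)\lg n\ \ge\ \sum_i g_i-(d-1)\lg n.$$
Combining this with (2) proves the lemma. ∎

*Proof of Theorem 1.* A single leaf is sound. If $G$ is admitted, then so is $G-x$. Lemmas 3 and 5 therefore give soundness for all admitted graphs, by induction on the number of points. This is part 1.

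The `zip` subroutine uses $O(n)$ evaluations to find the pieces and handles. It then makes $O(n)$ pool operations and at most one graft per piece. With Lemma 3, this gives part 2.

For part 3, let $d_t$ be the number of entries when the $t$-th point arrives. The labels form a uniformly random injection on $\mathcal X$, independent of the arrival order. Condition on the labels and on the set of the first $t$ points. This fixes the tree $M$, and the $t$-th point is a uniformly random vertex of it. Its expected degree is $2(t-1)/t$, so $\mathbb E\,d_t<2$.

The potential starts at zero and ends at no more than $(n-1)\lg n$. Summing Lemma 6 over $t=2,\dots,n$, the expected number of grafts is at most $(n-1)(1+\tfrac32)\lg n$. ∎

## B Proof of Theorem 2

Throughout, $f$ is the bottleneck linkage of Example 2. A valid tree contains every component of every $G_\lambda$ on the points present.

Call an ordered pair $(a,b)$ of points an *aunt pair* if $b$ is the aunt of $a$. This holds whenever $C$, $C\cup\{a\}$ and $C\cup\{a,b\}$ are three distinct nodes.

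**Lemma 7 (Aunt Lemma).** *A graft, or the attachment of a new point, creates at most nine aunt pairs.*

*Proof.* Regard nodes as vertices with parent pointers, and let a graft reuse the suppressed vertex as the new parent. Either operation then sets at most three pointers. For a new aunt pair $(a,b)$, one of them must belong to $a$, $\mathrm{par}(a)$ or $b$. In the new tree, each vertex plays these roles in at most three aunt pairs. ∎

Parts (a) and (d) use the following source of data. A *network* is a multigraph whose edges have lengths and rates. Its ordinary edges, called *wires*, have length $1$. Its loops, called *teeth*, have distinct lengths in $(1,2)$.

Copies of each edge arrive in an independent Poisson process of the given rate, and each copy is a separate data point. The resulting sequence of points is i.i.d. The dissimilarity of two points is the larger of their lengths if their edges share an endpoint, and $2$ otherwise.

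A *region* is a connected component of the graph formed by all network vertices and the wires present. For $1\le\lambda<2$, the points of length at most $\lambda$ in a region form a component of $G_\lambda$, provided there are any. This has the following consequence.

> $(**)$ Suppose that a region contains a wire and two teeth that are each present exactly once. If no other tooth of the region has a length between theirs, then the two teeth, shorter first, form an aunt pair in every valid tree.

A *diamond* of depth $0$ is a wire between two terminals. A diamond of depth $k+1$ has two parallel branches, each consisting of two depth-$k$ diamonds in series. A diamond *conducts* if its present wires connect its terminals.

A depth-$k$ diamond has $4^k$ wires. If each is present independently with probability $p$, the diamond conducts with probability $\psi^k(p)$, where $\psi^k$ is the $k$-th iterate of $\psi(p)=1-(1-p^2)^2$. Put $p_*=(\sqrt5-1)/2$, and define $c$ by $1-e^{-c}=p_*$. The next lemma is standard [10, 15].

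**Lemma 8 (Timer Lemma).** *We have $\psi(p_*)=p_*$. There is a constant $\eta>0$ such that, for $0<\varepsilon\le1-p_*$ and all $k$,*
$$\psi^k(p_*+\varepsilon)\ge p_*+\min\{\eta,\,1.52^k\varepsilon\}.$$
*For $0<\gamma<1$, some $k=O(1+\log\frac1{\varepsilon\gamma})$ gives $\psi^k(p_*+\varepsilon)\ge1-\gamma$.*

*Proof.* The map $\psi$ is increasing. The difference $\psi(p)-p=p(1-p)(p^2+p-1)$ vanishes at $p_*$ and is positive on $(p_*,1)$. Also $\psi'(p_*)=4p_*^2>1.52$. Choosing $\eta$ so that $\psi'\ge1.52$ on $[p_*,p_*+\eta]$ gives the displayed bound.

A constant number of iterations takes $p_*+\eta$ above $7/8$. From then on, $1-\psi(p)\le4(1-p)^2\le(1-p)/2$. ∎

*Proof of (a).* Take a complete binary tree with $m=2^h$ leaves. At each leaf, put a tooth of rate $1$, with length chosen independently and uniformly from $(1,2)$. Let $\tau_j=2-1/(j+1)$ for $j\ge0$.

Replace each tree edge between heights $j-1$ and $j$ by a *level-$j$* diamond whose wires have rate $c/\tau_{j-1}$. At time $\tau_{j-1}$, this diamond conducts with probability exactly $p_*$. At time $\tau_j$, each of its wires is present with probability $p_*+\Omega(j^{-2})$. By Lemma 8, we can choose its depth to be $O(\log(j+1))$ so that it conducts at time $\tau_j$ with probability at least $1-(j+1)^{-2}$.

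The total rate is at most
$$m+\sum_{j\ge1}m\,2^{1-j}(j+1)^{O(1)}\le C_0m$$
for an absolute constant $C_0$.

Consider two teeth whose lowest common ancestor has height $k$. The following four events, taken at time $\tau_k$, are independent.

1. Both teeth are present exactly once. This has probability at least $(2e^{-2})^2>1/16$.
2. All $2k$ diamonds between them conduct. This has probability at least $\prod_{j\ge1}(1-(j+1)^{-2})^2=1/4$.
3. The level-$(k+1)$ diamond above the ancestor does not conduct, if there is one. This has probability at least $1-p_*>1/3$.
4. The two lengths are consecutive among those of the $2^k$ teeth below the ancestor. This has probability $2^{1-k}$.

If all four occur, then $(**)$ forces an aunt pair. There are $m2^{k-2}$ pairs of teeth at height $k$. So each height contributes at least $m/384$ distinct forced pairs in expectation, for a total of at least $mh/384$ by time $2$.

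Given a large $n$, choose $m$ with $8C_0m\le n<16C_0m$. The number of arrivals by time $2$ is Poisson with mean at most $n/4$, so it exceeds $n$ with probability $e^{-\Omega(n)}$. We count at most $m^2$ pairs in any outcome. Hence the first $n$ points force $\Omega(n\log n)$ distinct aunt pairs in expectation.

Fix tooth lengths that attain this expectation. By Lemma 7, the expected number of grafts is at least $\Omega(n\log n)-n$.

The number of forced pairs does not depend on the algorithm. Averaging over samples therefore gives one dataset with the same bound in uniformly random order. ∎

*Proof of (b).* For large $n$, choose a prime $p$ with $n/4<p\le n/2$. First the points $q_i$ arrive, indexed modulo $p$. Then $h_1,\dots,h_{p-1}$ arrive in order, followed by any remaining points. Set
$$\delta(h_j,q_{ij})=(p-j)p+i\qquad(0\le i<p),$$
and let all other dissimilarities be $p^2$.

When $h_j$ arrives, its dissimilarities to the points $q_i$ are the smallest present. As $\lambda$ grows, its component absorbs $q_0,q_j,q_{2j},\dots$ one at a time. This forces the aunt pairs $(q_{ij},q_{(i+1)j})$ for $0\le i\le p-2$.

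The difference of the two indices determines $j$, so all $(p-1)^2$ pairs are distinct. By Lemma 7, at least $(p-1)^2/9-n$ grafts are made. ∎

*Proof of (c).* Let $m=\lfloor(n-1)/3\rfloor$. The dataset includes a point $h$ and points $a_i,b_i,q_i$ for $1\le i\le m$. Set
$$\delta(h,a_i)=\delta(a_i,b_i)=1,\qquad \delta(h,q_i)=1+i,$$
and let all other dissimilarities be $m+2$.

Suppose that $a_i$ arrives after $h$, after $b_i$, and after exactly $r$ of the points $q_j$. Before it arrives, the components of $h$ at thresholds in $[1,m+1]$ are nodes $C_0\subsetneq\dots\subsetneq C_r$, none of which contains $b_i$. Afterwards, every $C_j\cup\{a_i,b_i\}$ must be a node.

For $j<r$, the sets $C_j\cup\{b_i\}$ and $C_r$ intersect, and neither contains the other. So $C_j\cup\{b_i\}$ was not a node, and attaching $a_i$ cannot produce $C_j\cup\{a_i,b_i\}$. A rotation creates one node, so at least $r$ rotations are needed.

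For each $i$ and $j$, the point $a_i$ is the last of $h,b_i,q_j,a_i$ to arrive with probability $1/4$. The expected number of rotations is therefore at least $m^2/4$. ∎

*Proof of (d).* Let $m=4^k$ be large. Take one depth-$k$ diamond with wires of rate $c$. Add teeth $q_1,\dots,q_{2m}$ of rate $1$ and increasing lengths, with the odd ones at one terminal and the even ones at the other. Let $\sigma$ be the time at which the diamond first conducts.

We have $\Pr(\sigma\le1)=p_*$. Since $1.52>4^{0.3}$, Lemma 8 gives an $\varepsilon=O(m^{-0.3})$ with
$$\Pr(1<\sigma\le1+\varepsilon)\ge\eta.$$

Call $i\in\{2,\dots,2m-1\}$ *good* if each of $q_{i-1},q_i,q_{i+1}$ is present exactly once at time $\sigma$. The teeth arrive independently of $\sigma$. Given any value of $\sigma$ in $[1,2]$, each $i$ is good with probability at least $(2e^{-2})^3>1/64$.

Let $i$ be good. Just before time $\sigma$, every valid tree has a node containing $q_{i-1}$ and $q_{i+1}$ but not $q_i$. So $(q_i,q_{i+1})$ is not an aunt pair. Just after time $\sigma$, it is one, by $(**)$.

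Let $Z_t$ be the number of good indices if the $t$-th arrival occurs at time $\sigma$, and let $Z_t=0$ otherwise. This is a function of the first $t$ points. By Lemma 7, the $t$-th insertion needs at least $Z_t/9-1$ grafts.

The total rate is $\Lambda=(2+c)m$. By Chebyshev's inequality, with probability $1-o(1)$ every arrival during $(1,1+\varepsilon]$ has its index in
$$W=\big[\Lambda-m^{0.6},\ (1+\varepsilon)\Lambda+m^{0.6}\big].$$
Since $\sum_tZ_t\le2m$ in every outcome,
$$\sum_{t\in W}\mathbb E Z_t\ \ge\ \frac{\eta(2m-2)}{64}-o(m).$$
The interval $W$ contains $O(m^{0.7})$ integers, all of order $m$. Some $t\in W$ therefore has $\mathbb E Z_t=\Omega(t^{0.3})$. ∎
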